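# Stochastic bandits with arm-dependent delays and limited tracking capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When rewards are delayed conversions, a failed pull never reports back. The PatientBandits algorithm of Manegueu et al. (2020) copes with arm-dependent, heavy-tailed delays by watching every past pull until the horizon. We determine how far this requirement can be lowered. Suppose that there are $K$ arms and $T$ rounds, that only $M$ pulls can be tracked at a time, and that $\mathbb P(D>m)\le m^{-\alpha}$. For $\alpha<1$ we prove a regret lower bound of order $T(K/(MT))^{\alpha/(1+\alpha)}$, and we give matching algorithms. For every $\alpha>0$ we identify, up to a constant factor, the least capacity at which the rate of PatientBandits is attainable. For a general tail bound we find the exact order of the regret at fixed $K$ and $M$, and show that a bounded mean delay does not guarantee $\sqrt T$ regret. Finally, not knowing $\alpha\in(0,1)$ costs a logarithmic factor of capacity, a price that disappears when the tails are also bounded from below.

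## 1 Introduction

Learning from a delayed outcome requires a record to stay open until the outcome arrives. An advertiser must keep a session alive to attribute a purchase, and a clinic must keep a patient in follow-up to see a recovery. Conversions make this expensive. A customer who will never buy looks like one who has not bought yet, so that customer's record never closes by itself.

Manegueu et al. (2020) studied such *partially observable* delays when their distributions are *arm-dependent* and have tails bounded by $m^{-\alpha}$. Their algorithm, PatientBandits, has regret of order $T(K/T)^{\alpha\wedge1/2}$ up to a logarithm. It reads the status of all past pulls in every round, and so keeps order $T$ records open. The usual remedy is to close every record after a fixed window. This is harmless when the arms share a delay distribution, but with arm-dependent delays it can change which arm looks best.

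We ask how many open records are really needed. We keep the instances and the regret of Manegueu et al., and let the learner track at most $M$ pulls at once.

**Contributions.** Write $n=T/K$. Every entry of the following table is tight up to a constant depending only on $\alpha$.

| Tail index | Minimax regret with $M=1$ | Least capacity $M_\alpha$ for the rate $T(K/T)^{\alpha\wedge1/2}$ |
|---|---|---|
| $\alpha\le1/2$ | $K^{\alpha/(1+\alpha)}T^{1/(1+\alpha)}$ | $n^{\alpha}$ |
| $1/2<\alpha<1$ | $K^{\alpha/(1+\alpha)}T^{1/(1+\alpha)}$ | $n^{(1-\alpha)/(2\alpha)}$ |
| $\alpha=1$ | $\sqrt{KT}\log(en)$ | $\log^2(en)$ |
| $\alpha>1$ | $\sqrt{KT}$ | $1$ |

Thus order $T$ records can always be cut to $O(\sqrt{T/K})$, but polynomially many remain necessary when $\alpha<1$. We also prove the following.

- For *every* tail bound $\mathbb P(D\ge u)\le h(u)$, we find the order of the minimax regret at fixed $K$ and $M$. It is $\sqrt T$ if and only if $\sum_u\sqrt{h(u)/u}<\infty$.
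- At fixed $K$ and $M$, every rule with a *single window* is polynomially suboptimal, whatever the value of $\alpha$.
- *Adaptation* to $\alpha\in(0,1)$ replaces $M$ by $M/\log(MT/K)$ in the regret. This is unavoidable, and it is attained up to a factor $\sqrt{\log K}$. Under the two-sided tail assumption of Manegueu et al., the logarithm disappears.

## 2 Bandits with delayed feedback and limited capacity

Let $2\le K\le T$ and $1\le M\le T$. Arm $i$ has a reward distribution on $[0,1]$ with mean $\mu_i$, and a delay distribution on $\{1,2,\dots\}$. A pull is first observed one round after it is made, so excluding the delay $0$ loses nothing.

The learner starts with an empty *tracking set* $S_0$. In round $t$:

1. It observes $X_{s,t-s}$ for each $s\in S_{t-1}$, where $X_{s,u}=C_s\mathbf 1\{D_s\le u\}$.
2. It pulls an arm $I_t$, which generates a reward $C_t$ and an independent delay $D_t$.
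3. It chooses $S_t\subseteq S_{t-1}\cup\{t\}$ with $|S_t|\le M$.

A dropped pull is never seen again, but its reward still counts. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $T_i$ be the number of pulls of arm $i$. The regret is $\overline R_T=\sum_i\Delta_i\,\mathbb E T_i$. The case $M=T$ is the setting of Manegueu et al.

An *envelope* is a nonincreasing function $h$ on $\{1,2,\dots\}$ with $h(1)=1$ and $h(u)\to0$.

**Assumption 1 (envelope $h$).** The delay of every arm satisfies $\mathbb P(D\ge u)\le h(u)$ for all $u\geq1$.

Let $\mathcal P(h)$ be the class of such instances and $\mathcal R(h)$ the minimax regret over it. The polynomial tail assumption of Manegueu et al. is the case $h_\alpha(u)=(u-1)^{-\alpha}$ for $u\ge2$.

Throughout, $B=MT/K$ denotes the tracking time available per arm. Its effect on the regret is described by
$$
J(w)=\sum_{u=1}^w\sqrt{\frac{h(u)}u},\qquad
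\Psi_h(b)=\inf_{w\ge1}\Big\{h(w+1)+\frac{J(w)}{\sqrt b}\Big\}\quad(b\ge1).
$$
The function $\Psi_h$ is nonincreasing, and $\sqrt b\,\Psi_h(b)$ is nondecreasing.

We write $\lesssim$ and $\asymp$ for relations up to universal constants, with subscripts for any other dependence. For $h_\alpha$, the sum $J(w)$ has order $w^{(1-\alpha)/2}$, $\log(ew)$ or $1$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Optimizing over $w$ gives
$$
\Psi_{h_\alpha}(b)\asymp_\alpha\psi_\alpha(b):=
\begin{cases}
b^{-\alpha/(1+\alpha)},&\alpha<1,\\
b^{-1/2}\log(eb),&\alpha=1,\\
b^{-1/2},&\alpha>1.
\end{cases}\tag{1}
$$

## 3 Related work

**Unlimited capacity.** Vernade et al. (2017) study conversions with a known delay distribution common to all arms, including a variant with a fixed window. Manegueu et al. (2020) remove both restrictions on the distribution. They prove an $\Omega(T^{1-\alpha})$ lower bound by hiding conversions beyond the horizon. Our simplest hard instance modifies theirs by placing those conversions at a lag that is observable but costly to reach. Lancewicki et al. (2021) and Han (2026) give quantile-based bounds for reward-dependent delays, with no limit on the number of pending pulls.

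**Limited capacity.** The capacity constraint is due to Ryabchenko et al. (2025), and our protocol is the preemptive, non-clairvoyant version of theirs. They consider adversarial losses with arm-independent delays, where zero losses are reported too. For a fixed delay $d$ they obtain the minimax regret $\Theta(\sqrt{TK(1+d/M)+Td\log K})$.

Truncating conversions at lag $d$ makes that bound applicable here, at an extra cost $Td^{-\alpha}$. For fixed $K$ and $M$ this gives $T^{(1+\alpha)/(1+2\alpha)}$, the best guarantee that we know to follow from earlier work. We improve the exponent to $\frac1{1+\alpha}\vee\frac12$ and show that it is optimal.

Later work treats convex losses (Ryabchenko et al., 2026; Xiang et al., 2026) and risk control (Wang and Simeone, 2026). Sharoff et al. (2020) also let the learner stop waiting, but there it forfeits the reward, so the objective is different.

**Techniques.** Spending few samples on expensive corrections of small variance is the principle of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015), whose three complexity regimes appear in (1). The profile of Section 6.2 is a deterministic relative of the Pareto proxy delays of Ryabchenko et al. (2025).

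Our first algorithm plays doubling blocks, as does RATE (Han, 2026). Its bonus is of the type used by Simchi-Levi et al. (2022), and its analysis follows the pattern of MOSS (Audibert and Bubeck, 2009). The second uses inverse gap weighting in epochs (Abe and Long, 1999; Simchi-Levi and Xu, 2022), with an error recursion like that of Gupta et al. (2019). Both use medians of independent estimates, as in Bubeck et al. (2013).

## 4 The CohortUCB and CohortIGW algorithms

**An estimator with many windows.** A *profile* with budget $b$ and range $W$ is a nonincreasing function $\beta:\{1,2,\dots\}\to[0,\infty)$ such that $\sum_u\beta(u)\le b$ and $\beta(u)=0$ for $u>W$.

A *cohort* of size $m$ consists of pulls $k=1,\dots,m$ of one arm. Pull $k$ is tracked for a window of $w_k=\#\{u:\beta(u)\ge k\}$ rounds, and is omitted if $w_k=0$. Then $\sum_kw_k\le b$, and the pulls observed at age $u$ are the first $m(u)=m\wedge\lfloor\beta(u)\rfloor$. With $X_{k,0}=0$, the cohort's estimate is
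$$
\hat\mu=\sum_{u:\,m(u)\ge1}\frac1{m(u)}\sum_{k\le m(u)}\big(X_{k,u}-X_{k,u-1}\big).
$$

To define the *tuned profile* for $(h,b,W)$, choose $w\in\{1,\dots,W\}$ minimizing $h(w+1)+J(w)/\sqrt b$, and set
$$
\beta(u)=\frac b{J(w)}\sqrt{\frac{h(u)}u}\;\mathbf 1\{u\le w\}.
$$

**Theorem 1.** *Consider an arm with mean $\mu$ and delay $D$. For every profile and every $w\ge1$,*
$$
\mathbb E|\hat\mu-\mu|\le m^{-1/2}+\Big(2\,\mathbb E\big[1/\beta(D);\,D\le w\big]\Big)^{1/2}+2\,\mathbb P(D>w).\tag{2}
$$
*Under Assumption 1, the tuned profile gives*
$$
\mathbb E|\hat\mu-\mu|\le m^{-1/2}+2\Psi_h(b)+2h(W+1).\tag{3}
$$

The proofs of all theorems are in the appendices.

**Running several cohorts.** List their pulls in any order. In each round, start the next pull on the list if one of the $M$ slots is free. Otherwise, or once the list is exhausted, pull a designated *filler* arm without tracking it.

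Every round before the last start either starts a pull or has all $M$ slots occupied, as in Graham (1966). So $L$ cohorts of size at most $m$, budget $b$ and range $W$ are fully observed within
$$
Lm+Lb/M+W\quad\text{rounds.}\tag{4}
$$

**Algorithm 1: CohortUCB.** Its inputs are $\alpha,T,K,M$. Define
$$
\sigma(m)=m^{-(\alpha\wedge1/2)}+\psi_\alpha(Mm),\qquad \varepsilon=\sigma(n),\qquad\theta=(\alpha\wedge1)/3 .
$$
Let $\lambda$ be the smallest odd integer that is at least $4/\theta+2$. Give every arm the index $+\infty$, and repeat the following until round $T$.

1. Choose an arm $i$ of largest index. Let $r$ be the number of times it was chosen before, and put $m=2^r$.
2. Play it for a block of $3\lambda m$ rounds. During the block, run $\lambda$ cohorts of size $m$ with the tuned profile for $(h_\alpha,Mm,m)$.
3. Let $\hat\mu_{i,r}$ be the median of their estimates. Set the index of $i$ to $\hat\mu_{i,r}+\varepsilon n/m$.

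The second algorithm waits for all arms in parallel. It needs neither the horizon nor a confidence width, which will make adaptation possible.

**Algorithm 2: CohortIGW.** Its inputs are $K$, $M$ and a rule for choosing profiles. Let $\lambda$ be the smallest odd integer that is at least $2\log_2K+6$. Initialize the gap estimates to $g_i=0$. In epoch $j=0,1,\dots$, put $m=2^j$ and $n_j=\lambda Km$, and do the following.

1. Take a profile with budget $Mm$ and range $n_j$.
2. Over $3n_j$ rounds, run $\lambda$ cohorts of size $m_i=\lceil m/(1+\sqrt m\,g_i)\rceil$ on every arm $i$. Use an arm with $g_i=0$ as the filler.
3. Let $\hat\mu_i$ be the median of the estimates for arm $i$, clipped to $[0,1]$. Set $g_i=\max_k\hat\mu_k-\hat\mu_i$.

By (4), both algorithms finish their cohorts in the allotted time.

## 5 Analysis of CohortUCB and CohortIGW

We begin with the upper bounds.

**Theorem 2.** *On $\mathcal P(h_\alpha)$, CohortUCB satisfies*
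$$
\overline R_T\lesssim_\alpha T(K/T)^{\alpha\wedge1/2}+T\psi_\alpha(B).
$$

**Theorem 3.** *For every envelope $h$, CohortIGW with tuned profiles satisfies, on $\mathcal P(h)$,*
$$
\overline R_T\lesssim\sqrt{\log K}\,\Big(\sqrt{KT}+T\Psi_h(B)\Big)+\sum_{u\le T}h(u).
$$

The capacity term cannot be improved, even by an algorithm that decides adaptively which pulls to drop.

**Theorem 4.** *For every envelope $h$ and every algorithm of capacity $M$, some Bernoulli instance in $\mathcal P(h)$ has*
$$
\overline R_T\gtrsim\sqrt{KT}+T\Psi_h(B)+\max_{u\le T}u\,h(u).
$$

The intuition for $\alpha<1$ is as follows. An arm can hide an advantage $\Delta$ in conversions of lag about $\Delta^{-1/\alpha}$. To see one of them, the learner must follow about $1/\Delta$ silent pulls up to that lag. This takes tracking time $\Delta^{-1-1/\alpha}$ per arm, which is affordable only if $\Delta\gtrsim B^{-\alpha/(1+\alpha)}$. The general bound, including the logarithm at $\alpha=1$, requires spreading the advantage over all dyadic lags.

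**Corollary 1 (polynomial tails).** *Let $M_\alpha$ be as in the table of Section 1.*

1. *If $\alpha\ge1/2$ or $M\le M_\alpha$, then $\mathcal R(h_\alpha)\asymp_\alpha\sqrt{KT}+T\psi_\alpha(B)$. In the remaining case, $\mathcal R(h_\alpha)$ has order $\sqrt{KT}+T\psi_\alpha(B)+T^{1-\alpha}$ up to a factor $\sqrt{\log K}$.*
2. *If $M\ge M_\alpha$, then $\mathcal R(h_\alpha)\lesssim_\alpha T(K/T)^{\alpha\wedge1/2}$. Conversely, $\mathcal R(h_\alpha)\le\kappa T(K/T)^{\alpha\wedge1/2}$ implies $M\gtrsim_{\alpha,\kappa}M_\alpha$.*

*Proof.* By (1), the inequality $\psi_\alpha(Mn)\lesssim n^{-(\alpha\wedge1/2)}$ is equivalent to $M\gtrsim M_\alpha$, up to constants. Also $\psi_\alpha(Mn)\ge n^{-\alpha}$ when $\alpha<1/2$ and $M\le M_\alpha$. Now compare Theorem 4 with Theorem 2, or with Theorem 3 in the remaining case. ∎

In particular, for $\alpha<1/2$ the rate $K^\alpha T^{1-\alpha}$ of PatientBandits, including its dependence on $K$, is the minimax rate at capacity $\lfloor(T/K)^\alpha\rfloor$.

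**Corollary 2 (arbitrary tails).** *For every envelope,*
$$
\mathcal R(h)\asymp_{K,M}\inf_{w\ge1}\big\{T\,h(w+1)+\sqrt T\,J(w)\big\}.
$$
*For fixed $K$ and $M$, this is $O(\sqrt T)$ if and only if $\sum_u\sqrt{h(u)/u}<\infty$.*

*Proof.* The infimum equals $T\Psi_h(T)$ and is at least $\sqrt T$. The monotonicity properties of $\Psi_h$ give $\Psi_h(B)\asymp_{K,M}\Psi_h(T)$. Since $h(u)\le\sqrt{Th(u)/u}$ for $u\le T$, splitting the sum at $w$ gives $\sum_{u\le T}h(u)\le T\Psi_h(T)$. Theorems 3 and 4 now give the first claim.

For the second, note that for every $v\ge1$,
$$
\min\{\sqrt T\,h(v),\,J(v)\}\le\sqrt T\,\Psi_h(T)\le J(\infty).
$$
Applying this to each $v$ with $h(v)>0$ shows that $\sqrt T\,\Psi_h(T)\to J(\infty)$. ∎

For example, the envelope $h(u)=u^{-1}\log^{-3/2}(eu)$ bounds every mean delay by a constant. Its minimax regret at fixed $K$ and $M$ is nevertheless of order $\sqrt T(\log T)^{1/4}$.

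Using several windows is essential. Call an algorithm *single-window* if there is a fixed $w\le T$ such that it tracks no pull beyond age $w$, and drops a tracked pull earlier only after seeing a nonzero reward. It may choose adaptively which pulls to track.

**Proposition 1.** *For every $\alpha>0$, every single-window algorithm has $\overline R_T\ge\frac1{48}TB^{-\alpha/(1+2\alpha)}$ on some instance in $\mathcal P(h_\alpha)$.*

## 6 Adaptation to $\alpha$

The tuned profile depends on $\alpha$. The rate attainable without this knowledge is governed by
$$
\tilde\psi_\alpha(b)=\Big(\frac{\log(eb)}b\Big)^{\alpha/(1+\alpha)}\ \text{ for }\alpha<1,\qquad
\tilde\psi_\alpha=\psi_\alpha\ \text{ for }\alpha\ge1 .
$$

### 6.1 Impossibility result under Assumption 1

Different values of $\alpha$ hide their conversions at different lags, and all these lags compete for the same slots.

**Theorem 5.** *Let $B\ge e^3$ and $\delta\in(0,1)$, and fix any algorithm of capacity $M$. For all $\alpha\in(0,1)$ outside a set of Lebesgue measure at most $\delta$, some Bernoulli instance in $\mathcal P(h_\alpha)$ has*
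$$
\overline R_T\ge\frac{\delta}{1536}\,T\tilde\psi_\alpha(B).
$$

Manegueu et al. also state an impossibility result for adaptation, their Theorem 5. It concerns algorithms whose worst-case regret is below $T^{1-\alpha}/8$, and their Theorem 4 shows that there are none. The bound above applies to every algorithm.

### 6.2 An algorithm that attains this rate

The *universal profile* with budget $b$ and range $W$ is
$$
\beta(u)=\frac{b\,\mathbf 1\{u\le b\wedge W\}}{3u\,\min\{\log^2(eu),\ \log(eb)\}}.
$$
It respects its budget because $\sum_u1/(u\log^2(eu))\le2$ and $\sum_{u\le b}1/u\le\log(eb)$.

**Theorem 6.** *CohortIGW with universal profiles uses only $K$ and $M$. For every $\alpha>0$ it satisfies, on $\mathcal P(h_\alpha)$,*
$$
\overline R_T\lesssim_\alpha\sqrt{\log K}\,\Big(\sqrt{KT}+T\tilde\psi_\alpha(B)\Big)+T^{1-\alpha}.
$$

For fixed $K$ and $M$, the price of adaptation is therefore a factor $(\log T)^{\alpha/(1+\alpha)}$ when $\alpha<1$, and a constant when $\alpha\ge1$.

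### 6.3 Adaptation at no cost under a two-sided assumption

Manegueu et al. observed that $\alpha$ can be estimated under the following condition.

**Assumption 2.** Every arm satisfies $\mu_i>\bar\mu$ and $cm^{-\alpha}\le\mathbb P(D>m)\le m^{-\alpha}$ for all $m\ge1$.

A short pilot based on their estimator removes the price of adaptation. The polynomial price of limited capacity remains.

**Theorem 7.** *Fix $c\in(0,1)$, $\bar\mu\in(0,1/2)$ and $0<\underline\alpha<\overline\alpha<1$. Constants may depend on these four numbers. One algorithm attains the bound of Theorem 2 under Assumption 2 for all $\alpha\in[\underline\alpha,\overline\alpha]$. Conversely, for each such $\alpha$, every algorithm has regret $\Omega(T\psi_\alpha(B))$ on some instance satisfying Assumption 2.*

## 7 Discussion

**Where the cost comes from.** It requires both partial observability and arm-dependence. Take the constant window $w=\lceil2^{1/\alpha}\rceil$. If zero rewards were reported, a pull tracked for $w$ rounds would yield an unbiased sample with probability at least $1/2$. If instead the arms shared a delay distribution, this window would scale all means by one factor of at least $1/2$. In either case MOSS, run in blocks with a single slot, would have regret $O_\alpha(\sqrt{KT})$.

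**Comparison to heavy-tailed rewards.** For $M=1$ and $\alpha<1$, our rate equals that of undelayed bandits whose rewards have a bounded moment of order $1+\alpha$ (Bubeck et al., 2013). Rewards are bounded here, but each late conversion that the learner sees stands for many that it missed.

**Variants of the model.** Theorems 4 and 5 use the capacity only through $\mathbb E\sum_t|S_t|\le MT$, so they also hold for a budget on total follow-up time. Theorems 1, 2, 3 and 6 do not use the independence between a reward and its delay.

## 8 Conclusion

We determined how much tracking is needed to learn from arm-dependent, partially observed delays. The rate of PatientBandits survives down to capacity $M_\alpha$ and no further, and below that capacity the minimax regret is known up to constants. Two questions remain. We do not know whether the factor $\sqrt{\log K}$ in Theorems 3 and 6 can be removed, and we have not addressed problem-dependent regret under limited capacity.

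## A Proof of Theorem 1

**Step 1: any profile.** Split $\hat\mu=\hat\mu'+\hat\mu''$ into the lags $u\le w$ and $u>w$. Split $\mu=\mu'+\mu''$ accordingly, with $\mu'=\mathbb E[C;D\le w]$. Both $\hat\mu''$ and $\mu''$ are nonnegative and have expectation at most $\mathbb P(D>w)$. This gives the last term of (2).

The estimate $\hat\mu'$ is the sum over $k$ of the independent variables $C_k\mathbf 1\{D_k\le w,\ k\le m(D_k)\}/m(D_k)$, read as zero when the indicator vanishes. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
$$
\operatorname{Var}\hat\mu'\le\sum_{u\le w,\ \beta(u)\ge1}\frac{\mathbb P(D=u)}{m(u)}
\le\frac1m+2\,\mathbb E\big[1/\beta(D);\,D\le w,\ \beta(D)\ge1\big].
$$
Its absolute bias is at most $\mathbb P(D\le w,\ \beta(D)<1)$. So its squared bias is at most $\mathbb E[1/\beta(D);\,D\le w,\ \beta(D)<1]$. Adding the two bounds and taking a square root proves (2).

**Step 2: the tuned profile.** Write $G(u)=\mathbb P(D\ge u)\le h(u)$. We have $\sqrt d\le\sum_{u\le d}u^{-1/2}$ and, for $d$ in the support of $D$,
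$$
\frac{\mathbb P(D=d)}{\sqrt{h(d)}}\le\frac{G(d)-G(d+1)}{\sqrt{G(d)}}\le2\big(\sqrt{G(d)}-\sqrt{G(d+1)}\big).
$$
Exchanging the sums and telescoping gives
$$
\mathbb E\big[\sqrt{D/h(D)};\,D\le w\big]\le\sum_{u\le w}u^{-1/2}\cdot2\sqrt{G(u)}\le2J(w).
$$
For the $w$ that defines the profile, the middle term of (2) is thus at most $2J(w)/\sqrt b$. Finally, replacing any candidate $w'$ by $w'\wedge W$ shows that $h(w+1)+J(w)/\sqrt b\le\Psi_h(b)+h(W+1)$. This proves (3). ∎

We will also use the following standard fact. Suppose that an odd number $\lambda$ of independent estimates each have mean absolute error at most $s$. By Markov's inequality and a union bound over majorities, their median $\tilde\mu$ satisfies
$$
\mathbb P(|\tilde\mu-\mu|>zs)\le(4/z)^{\lambda/2}\qquad(z>0).\tag{5}
$$

## B Proof of Theorem 2

**Step 1: one random error bound per arm.** Draw the samples of all potential blocks in advance, so that $\hat\mu_{i,r}$ is defined for every $r\ge0$. By (1) and (3), a cohort of size $m=2^r$ has mean absolute error $\lesssim_\alpha\sigma(m)$.

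Write $x=m/n$. The definition of $\sigma$ gives $\sigma(m)\le\varepsilon x^{-1/2}$ for $x\le1$, and $\sigma(m)\lesssim\varepsilon x^{-\theta}$ for $x\ge1$. Put
$$
\phi(x)=\begin{cases}x^{-3/4},&x\le1,\\ x^{-\theta/2},&x>1,\end{cases}
\qquad
Y_i=1\vee\sup_{r\ge0}\frac{|\hat\mu_{i,r}-\mu_i|}{\varepsilon\,\phi(2^r/n)} .
$$
By (5) and a union bound,
$$
\mathbb P(Y_i>y)\lesssim_\alpha y^{-\lambda/2}\sum_{r\ge0}\min\big\{(2^r/n)^{1/4},(2^r/n)^{-\theta/2}\big\}^{\lambda/2}\lesssim_\alpha y^{-\lambda/2}\qquad(y\ge1).
$$
Since $\lambda/2\ge2/\theta+1$ and $2/\theta\ge6$, we get $\mathbb EY_i^4\le\mathbb EY_i^{2/\theta}\lesssim_\alpha1$.

**Step 2: the index of an optimal arm.** For $y\ge1$ we have $y\phi(x)\le y^4+1/x$. This is Young's inequality when $x\le1$, and is immediate when $x>1$. Hence the index of a fixed optimal arm $*$ is always at least $\mu^*-\varepsilon Y_*^4$.

**Step 3: conclusion.** An arm chosen at most once costs at most $3\lambda$. Otherwise, suppose that arm $i$ was last chosen with the index computed from $\hat\mu_{i,r}$, and put $x=2^r/n$. Then $T_i\le12\lambda nx$, and comparing the two indices gives
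$$
\Delta_i\le\varepsilon\big(Y_*^4+Y_i\phi(x)+1/x\big).
$$
Moreover $Y_i\phi(x)\le1+Y_i^{2/\theta}/x$. For $x\le1$ this holds because $\phi(x)\le1/x$. For $x>1$ it is the inequality $z\le1+z^{2/\theta}$ at $z=Y_i\phi(x)$. Therefore
$$
\Delta_iT_i\le\varepsilon(1+Y_*^4)\,T_i+12\lambda n\varepsilon\,(1+Y_i^{2/\theta}).
$$
Summing over the arms and taking expectations gives $\overline R_T\lesssim_\alpha K+\varepsilon T$. Finally, $K\le\sqrt{KT}\le\varepsilon T$. ∎

The constants here and in (1) are uniform for $\alpha$ in any compact subset of $(0,1)$.

## C Proof of Theorems 3 and 6

We first prove a general bound. Suppose that, for all $m$, $b$ and $W$, the profiles give every arm
$$
\mathbb E|\hat\mu-\mu|\le m^{-1/2}+\Phi(b)+2h(W+1),\tag{6}
$$
where $\sqrt b\,\Phi(b)$ is nondecreasing. We claim that CohortIGW then satisfies
$$
\overline R_T\lesssim\sqrt\lambda\,\big(\sqrt{KT}+T\Phi(B)\big)+\sum_{u\le T}h(u).\tag{7}
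$$

**Step 1: errors in one epoch.** In epoch $j$, put $\gamma_j=2^{-j/2}$ and $\varepsilon_j=\Phi(M2^j)+2h(n_j+1)$. Condition on the earlier epochs. Since $1/m_i\le\gamma_j^2+\gamma_jg_i$, each cohort of arm $i$ has mean absolute error at most $s_i=\sqrt{\gamma_jg_i}+\gamma_j+\varepsilon_j$.

Let $Z=\max_i|\hat\mu_i-\mu_i|/s_i$. By (5) and the choice of $\lambda$,
$$
\mathbb P(Z>z)\le K(4/z)^{\lambda/2}\le(4/z)^3\qquad(z\ge8),
$$
so $\mathbb EZ^2\le80$. Using $Z\sqrt{\gamma_jg_i}\le g_i/8+2Z^2\gamma_j$, we obtain for all $i$
$$
|\hat\mu_i-\mu_i|\le g_i/8+\rho_j,\qquad\rho_j:=2Z^2\gamma_j+Z(\gamma_j+\varepsilon_j),\qquad\mathbb E\rho_j\lesssim\gamma_j+\varepsilon_j.\tag{8}
$$

**Step 2: errors contract between epochs.** Define $A_0=1$ and $A_{j+1}=A_j/4+2\rho_j$. We show that the gap estimates used in epoch $j$ satisfy
$$
|g_i-\Delta_i|\le\Delta_i/2+A_j\quad\text{for all }i.\tag{9}
$$
This is clear for $j=0$. If it holds for $j$, then (8) gives $|\hat\mu_i-\mu_i|\le\Delta_i/2+A_{j+1}/2$ for all $i$. It follows that $|\max_k\hat\mu_k-\mu^*|\le A_{j+1}/2$. Adding these two bounds proves (9) for $j+1$.

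**Step 3: summing the regret.** By (9), $\Delta_i\le2g_i+2A_j$. The filler has $g_i=0$, and every arm has $m_ig_i\le2/\gamma_j$. The regret in epoch $j$ is therefore at most $4n_j\gamma_j+6n_jA_j$.

Let $\ell$ be the last epoch that starts. If $\ell=0$, then $\overline R_T\le T\le\sqrt{3\lambda KT}$. Otherwise $n_\ell\le T$. The recursion $n_{j+1}A_{j+1}=n_jA_j/2+4n_j\rho_j$ gives
$$
\sum_{j\le\ell}n_jA_j\le2n_0+8\sum_{j<\ell}n_j\rho_j,
$$
so $\overline R_T\lesssim\sum_{j\le\ell}n_j(\gamma_j+\varepsilon_j)$. Now
$$
n_j\gamma_j=\sqrt{\lambda Kn_j},\qquad
n_j\Phi(M2^j)\le\sqrt{\lambda Tn_j}\,\Phi(B),\qquad
n_jh(n_j+1)\le2\sum_{n_j/2<u\le n_j}h(u).
$$
Summing over $j$ proves (7). By (3), taking $\Phi=2\Psi_h$ proves Theorem 3.

**Step 4: universal profiles.** Apply (2) with $w=w_0\wedge W$ for an integer $w_0\in[1,b]$. On $\mathcal P(h_\alpha)$ we have $\mathbb P(D>w)\le w_0^{-\alpha}+h_\alpha(W+1)$ and
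$$
\mathbb E\big[1/\beta(D);\,D\le w\big]\le\frac3b\min\Big\{\log(eb)\sum_{u\le w_0}h_\alpha(u),\ \ \mathbb E\big[D\log^2(eD)\big]\Big\}.
$$

- For $\alpha<1$, take $w_0=\lfloor(b/\log(eb))^{1/(1+\alpha)}\rfloor$. The sum is $\lesssim_\alpha w_0^{1-\alpha}$.
- For $\alpha=1$, take $w_0=b$. The sum is at most $2\log(eb)$.
- For $\alpha>1$, take $w_0=b$. Here $\mathbb E[D\log^2(eD)]\lesssim_\alpha1$.

In each case (6) holds with $\Phi$ a constant multiple of $\tilde\psi_\alpha$, and $\sqrt b\,\tilde\psi_\alpha(b)$ is nondecreasing. Since $\sum_{u\le T}h_\alpha(u)\lesssim_\alpha T^{1-\alpha}+\sqrt T$, Theorem 6 follows from (7). ∎

## D Proof of Theorem 4 and Proposition 1

We describe a Bernoulli arm by its conversion time $\Theta\in\{1,2,\dots,\infty\}$, with hazards $q_u=\mathbb P(\Theta=u\mid\Theta\ge u)$. The arm has mean $\mu(q)=1-\prod_u(1-q_u)$, and its delay has the law of $\Theta$ given $\Theta<\infty$. With reward and delay independent, $(X_{s,u})_u$ has the law of $(\mathbf 1\{\Theta\le u\})_u$.

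Fix an algorithm and a *base* sequence $q$. Run the algorithm on the instance in which all arms have hazards $q$. Let $N_i(u)$ be the expected number of pulls of arm $i$ that are observed at age $u$ by round $T$, and let $N=\frac1K\sum_iN_i$. The protocol implies that
$$
N\text{ is nonincreasing},\qquad N(1)\le T/K,\qquad N(T)=0,\qquad\sum_uN(u)\le B.\tag{10}
$$

The next lemma adapts the averaging argument of Auer et al. (2002). We write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Lemma 1.** *Let the horizon be any $T\ge1$. Suppose that $\Delta=\mu(q')-\mu(q)\ge0$ and $\sum_uN(u)\,\mathrm{kl}(q_u,q'_u)\le1/8$. Then $\overline R_T\ge\Delta T/4$ on some instance in which one arm has hazards $q'$ and the others have hazards $q$.*

*Proof.* Let $\mathbb P_0$ be the law of the history on the base instance, and $\mathbb P_i$ its law when arm $i$ is changed to $q'$. A pull observed at age $u$ was observed at all earlier ages. Given the past, its new observation is deterministic if it has already converted. Otherwise it is Bernoulli with the arm's hazard at $u$. The chain rule therefore gives
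$$
\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\sum_uN_i(u)\,\mathrm{kl}(q_u,q'_u).
$$
By Pinsker's and Jensen's inequalities, $\frac1K\sum_i\mathbb E_iT_i\le T/K+T/4\le3T/4$. The regret under $\mathbb P_i$ is $\Delta(T-\mathbb E_iT_i)$. ∎

Let $R$ be the algorithm's worst regret over the Bernoulli instances in $\mathcal P(h)$. Call $q=(1/2,0,0,\dots)$ the *prompt base*.

**Step 1: an advantage at lag one.** Use the prompt base, and let $q'_1=1/2+\Delta$ with $\Delta=\frac16\min\{1,N(1)^{-1/2}\}$. Since $\mathrm{kl}(1/2,1/2+\Delta)\le4\Delta^2$, Lemma 1 and (10) give
$$
R\ge\tfrac1{24}\,T\min\{1,N(1)^{-1/2}\}\ge\tfrac1{24}\sqrt{KT}.\tag{11}
$$

**Step 2: an advantage at one late lag.** Take any base with $\mu(q)=1/2$, a lag $v$, and $\eta\in[0,1/2]$. Change only the hazard at $v$, by setting $1-q'_v=(1-\eta)(1-q_v)$. Then $\Delta=\eta/2$ and $\mathrm{kl}(q_v,q'_v)\le-\log(1-\eta)\le2\eta$. By Lemma 1,
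$$
\eta N(v)\le1/16\quad\Longrightarrow\quad\overline R_T\ge\eta T/8\ \text{ on one of these instances.}\tag{12}
$$
If the base has delay tail $G(u)=\mathbb P(D\ge u)$, the changed arm has tail
$$
G'(u)=\frac{G(u)+\eta}{1+\eta}\ \ (u\le v),\qquad G'(u)=\frac{1-\eta}{1+\eta}\,G(u)\ \ (u>v).\tag{13}
$$
For the prompt base, these instances lie in $\mathcal P(h)$ whenever $\eta\le h(v)$. Hence, with $N$ computed for that base,
$$
R\ge\frac T8\min\Big\{\frac{h(v)}2,\ \frac1{16N(v)}\Big\}\qquad\text{for every }v\ge1.\tag{14}
$$
Taking $v=T$ gives $R\ge Th(T)/16$. The same argument applied to the first $u\le T$ rounds gives $R\ge uh(u)/16$.

**Step 3: an advantage spread over all scales.** For $l\ge1$, define
$$
h_l=h(2^l),\qquad p_l=h_l-h_{l+1},\qquad a_l=\min\Big\{p_l,\sqrt{p_l2^l/B}\Big\},\qquad a=\sum_{l\ge1}a_l .
$$
Set
$$
q_1=q'_1=\tfrac12,\qquad q'_{2^l}=\tfrac12p_l,\qquad q_{2^l}=\tfrac12p_l-\tfrac18a_l,
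$$
and let all other hazards be zero.

Both arms have mean at least $1/2$. For $u\ge2$, both satisfy $\mathbb P(u\le\Theta<\infty)\le\sum_{l:2^l\ge u}p_l/2\le h(u)/2$. So both satisfy Assumption 1.

The inequality $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ gives, when $p_l>0$,
$$
\mathrm{kl}(q_{2^l},q'_{2^l})\le\frac{a_l^2}{16p_l}\le\frac{2^l}{16B}.
$$
The divergence is zero when $p_l=0$. By (10) for this base, $\sum_l2^lN(2^l)\le2\sum_uN(u)\le2B$. Thus Lemma 1 applies.

On the segment from $q$ to $q'$, every partial derivative of $\mu(\cdot)$ is at least $\frac12(1-\sum_lp_l/2)\ge\frac14$. Hence $\Delta\ge a/32$, and
$$
R\ge Ta/128.\tag{15}
$$

**Step 4: comparison with $\Psi_h$.** We show that
$$
\Psi_h(B)\le17a+B^{-1/2}.\tag{16}
$$
Let $L\ge1$ be the smallest integer with $h_L\le2^L/B$, and take $w=2^L-1$. For $l\ge L$ we have $p_l\le2^l/B$, so $a_l=p_l$. Therefore $h(w+1)=h_L\le a$. Grouping the lags dyadically gives
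$$
\frac{J(w)}{\sqrt B}\le B^{-1/2}+\sum_{l=1}^{L-1}\sqrt{2^lh_l/B}.
$$
It remains to bound the last sum by $16a$ when $L\ge2$.

Put $x=2^{L-1}/B$. The minimality of $L$ gives $p_{L-1}+h_L=h_{L-1}>x$, and so
$$
a\ge a_{L-1}+h_L\ge\min\{p_{L-1},x\}+h_L\ge x.
$$
We now use the three inequalities
$$
\sqrt{h_l}\le\sqrt{h_L}+\sum_{k=l}^{L-1}\sqrt{p_k},\qquad
\sum_{l\le k}2^{l/2}\le4\cdot2^{k/2},\qquad
\sqrt{2^kp_k/B}\le a_k+2^k/B .
$$
They yield
$$
\sum_{l=1}^{L-1}\sqrt{2^lh_l/B}\le4\Big(\sqrt{xh_L}+\sum_{k=1}^{L-1}\sqrt{2^kp_k/B}\Big)\le4(a+a+2x)\le16a,
$$
which proves (16).

Since $TB^{-1/2}\le\sqrt{KT}$, inequalities (11), (15) and (16) give $R\gtrsim T\Psi_h(B)$. With Steps 1 and 2, this proves Theorem 4. ∎

**Proof of Proposition 1.** Use the prompt base. Since $N(w+1)=0$, (14) gives $R\ge Tw^{-\alpha}/16$.

Among any $w$ consecutive rounds, at most $M$ tracked pulls have reward zero, because they all belong to the tracking set of the last of these rounds. A pull has reward zero with probability $1/2$, independently of the decision to start tracking it. Hence $KN(1)\le2M\lceil T/w\rceil$, so $N(1)\le4B/w$. Then (11) gives $R\ge\frac1{48}T\min\{1,\sqrt{w/B}\}$.

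Use the first bound if $w\le B^{1/(1+2\alpha)}$, and the second otherwise. ∎

## E Proof of Theorem 5

Compute $N$ for the prompt base, which does not depend on $\alpha$. Put $B'=B/\log(eB)$. Since $B\ge e^3$, we have $\log B'\ge\frac13\log(eB)$.

For $\alpha\in(0,1)$, let $x_\alpha=(B')^{1/(1+\alpha)}>1$. This is a monotone function of $\alpha$ with $|dx_\alpha/d\alpha|\ge\frac14x_\alpha\log B'$. A change of variables and (10) give
$$
\int_0^1x_\alpha N(\lceil x_\alpha\rceil)\,d\alpha\le\frac4{\log B'}\int_0^\infty N(\lceil x\rceil)\,dx\le\frac{4B}{\log B'}\le12B'.
$$
By Markov's inequality, for all $\alpha$ outside a set of measure at most $\delta$,
$$
N(\lceil x_\alpha\rceil)\le\frac{12B'}{\delta x_\alpha}=\frac{12\,x_\alpha^{\alpha}}{\delta}.
$$
Also $h_\alpha(\lceil x_\alpha\rceil)\ge x_\alpha^{-\alpha}=\tilde\psi_\alpha(B)$. Applying (14) with $v=\lceil x_\alpha\rceil$ proves the theorem. ∎

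## F Proof of Theorem 7

**Step 1: the pilot.** Let $d=\lceil T^{1/8}\rceil$ and $d'=\lceil(2/c)^{1/\underline\alpha}d\rceil$. Track $d^3$ pulls of arm 1, one after another, for $d'$ rounds each. This uses one slot and $O(\sqrt T)$ rounds.

Let $\hat p$ be the average of $X_{s,d'}-X_{s,d}$ over these pulls. By Assumption 2, its mean $p$ lies in $[\frac12c\bar\mu d^{-\alpha},\,d^{-\alpha}]$. The multiplicative Chernoff bound gives $p/2\le\hat p\le2p$, except with probability at most $2e^{-d^3p/8}=O(1/T)$.

Put $\kappa=4/(c\bar\mu)$, and let $\hat\alpha$ be the projection of $-\log(\kappa\hat p)/\log d$ onto $[\underline\alpha,\overline\alpha]$. On the event above, $d^{-\alpha}\le\kappa\hat p\le2\kappa d^{-\alpha}$, so
$$
0\le\alpha-\hat\alpha\le\frac{8\log(2\kappa)}{\log T}.
$$

**Step 2: the upper bound.** After the pilot, run CohortUCB with inputs $\hat\alpha,T,K,M$ for the remaining rounds. On the same event the instance lies in $\mathcal P(h_{\hat\alpha})$, so Theorem 2 applies with a uniform constant. Since $n\le T$ and $B\le T^2$, replacing $\hat\alpha$ by $\alpha$ changes its bound by a constant factor. The pilot and its failure event add $O(\sqrt T)$ to the regret.

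**Step 3: the lower bound.** Take a base of mean $1/2$ with $\mathbb P(D>m)=\frac{1+c}2m^{-\alpha}$ for $m\ge1$. Let
$$
v=\lceil B^{1/(1+\alpha)}\rceil,\qquad\eta=\tfrac{1-c}{16}\,v^{-\alpha}.
$$
By (13), the changed arm satisfies, for every $m\ge1$,
$$
m^{-\alpha}\ \ge\ \mathbb P(D>m)\ \ge\ (1-2\eta)\tfrac{1+c}2\,m^{-\alpha}\ \ge\ \big(\tfrac{1+c}2\big)^2m^{-\alpha}\ \ge\ c\,m^{-\alpha}.
$$
So all these instances satisfy Assumption 2. By (10), $N(v)\le B/v\le v^\alpha$. Thus (12) applies and gives $\overline R_T\ge\eta T/8\ge\frac{1-c}{256}\,T\psi_\alpha(B)$. ∎
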